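# How Small Can a Discord Sketch Be? A Phase Transition for Periodic Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pooling the $d$ dimensions of a time series into $k$ linear combinations makes discord mining cheaper. We ask how small $k$ can be. In our model the series has length $n$, its dimensions have unknown integer periods at most $p$ and independent Gaussian noise, and one anomaly of length $m\le p$ lies in the middle third. We assume that $m$ and $n/p$ are at least polylogarithmic, and that the anomaly is strong relative to the noise and has mean square at most of the order of the signal. We determine the optimal $k$ up to polylogarithmic factors, except in a polylogarithmic range around $n=pm$. Below this range it is $1+dp/n$. Above it, it is $1+(d/B)(1+p^2/n)$, where $B$ is a signal-to-noise ratio. At low noise, the optimal $k$ therefore drops from at least about $d/m$ to exactly $1$. The lower bounds hold for every linear sketch and every detector.

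## I. Introduction

A discord is the subsequence of a time series that is farthest from its nearest neighbor [2], and the matrix profile [3] is the usual tool for finding it. To avoid computing one profile per dimension, Yeh et al. [1] add the $d$ dimensions into $k=\sqrt d$ signed groups and search the groups. Their strongest guarantee concerns noisy periodic data whose training part covers many repetitions of a joint period $P$ of all dimensions. If the individual periods are arbitrary integers up to $p$, then $P$ can be $\operatorname{lcm}(1,\dots,p)=e^{(1+o(1))p}$.

This leaves two questions. How much data does a small sketch need? And how small can the sketch then be?

A simple example suggests that the joint period is the wrong quantity. Add all dimensions together, and suppose the anomaly is a single spike. Each periodic component has its frequencies at fractions with denominator at most $p$, and no such fraction lies in $(0,1/p)$. A band-pass filter for this gap has length roughly $p$. It suppresses all the periodic components at once, while the spike survives.

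An anomaly of length $m$ may avoid that gap, since its spectrum can fit in a band of width about $1/m$. There are other gaps, of width at least $1/(pq)$, beside every fraction with small denominator $q$. To reach every band we need denominators $q\approx m$, and resolving those gaps takes about $pm$ samples. We prove that $pm$ is the threshold for every linear sketch.

In the model described in the abstract, and under the parameter conditions of Theorem 1, our contributions are:

- **A lower bound.** Below $n\approx pm$, a sketch needs about $dp/n$ rows, even with very little noise. For $n=O(p)$, the dimensionality can be reduced only by a polylogarithmic factor.
- **A construction.** Above $n\approx pm$, unsigned sums and one fixed filter locate the anomaly in $O(nd+kn\log n)$ time, without knowledge of the periods. At low noise a single sum is enough.
- **Matching bounds on both sides.** These include a noise penalty of $p^2/n$, which disappears at a second threshold $n\approx p^2$. They also show that the periodic guarantee of [1] needs a restriction on $d/k$.

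## II. Background

### A. Related Work

The closest work is [1], which applies the count sketch [4] across dimensions and gives no lower bound. Cao et al. [5] analyze change-point detection from sketches in white noise. Gaussian lower bounds for linear measurements appear in [6], [7], and our $d/B$ term is a bound of that familiar kind. We know of no earlier sketching bound that depends on the periods of the data.

Tenneti and Vaidyanathan [8] determine how many samples identify hidden integer periods. Juditsky and Nemirovski [9] detect oscillations in the presence of nuisance oscillations of known frequencies. Here the periodic components are an unknown nuisance, and the target is a transient.

Several of our tools are borrowed. Donoho and Logan [10] brought the large sieve to signal recovery, and Lemma 1 uses an elementary inequality of that type. Aliasing modulo several primes is standard in sparse Fourier algorithms [11]. Step 1 of Lemma 3 is the divisor switch behind the delta method [12] and the asymptotic large sieve [13]. Related results on the spectrum of the large sieve matrix are in [14], [15]. Step 2 is a greedy form of leverage-score reweighting [16].

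### B. Definitions and Notation

A *window* is a set of $m$ consecutive times in $\{0,\dots,n-1\}$. It is *central* if it lies in $[n/3,2n/3]$. Times before $n/4$ are training data and the rest are test data.

**Definition 1.** An *instance* is a series $\mathbf T\in\mathbb R^{d\times n}$ of the form
$$T^{(j)}_t=x_j(t)+\nu_{j,t}+\mathbf 1[j=j^*]\,\Delta(t).$$
Each $x_j:\mathbb Z\to\mathbb R$ has an integer period $p_j\le p$ and mean square at most $1$. The $\nu_{j,t}$ are independent $N(0,\eta^2)$. The *anomaly* $\Delta$ is supported on a central window $I^*$ and has Euclidean norm $\|\Delta\|\ge\tau$.

This is our formalization of the $\eta$-periodic assumption of [1], with no condition on the joint period. As in the analysis there, any normalization of whole dimensions is treated as already applied.

**Definition 2.** A *$k$-row scheme* draws $S\in\mathbb R^{k\times d}$ independently of the data. Its detector sees $S$, $S\mathbf T$ and the parameters, and outputs a window. It *succeeds* if that window overlaps $I^*$. Let $k^*$ be the least $k$ for which some scheme succeeds with probability at least $2/3$ on every instance.

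Put
$$B=\frac{\tau^2}{\eta^2\sqrt m},\qquad L=C_0\log^2(nd/\eta),$$
where $C_0$ is a sufficiently large absolute constant. All other constants, including those in $O(\cdot)$, are absolute and independent of $C_0$. **Throughout the paper we assume**
$$L\le m\le p\le n/16,\qquad m\eta\le\tau\le\sqrt m .$$

The condition $\tau\ge m\eta$ corresponds to the threshold in [1, Lemma 2]. With high probability, each test subsequence is within distance $O(\eta\sqrt m)$ of a training subsequence in the same phase, apart from the contribution of $\Delta$. A Euclidean nearest neighbor distance above $2m\eta$ therefore forces both an overlap with $I^*$ and $\|\Delta\|\ge m\eta$.

## III. Algorithm

### A. Sketching

Split the dimensions arbitrarily into $k=\lceil d/b\rceil$ groups of size at most $b$. Let $R^{(g)}$ be the sum of the $b_g$ dimensions in group $g$. This takes $O(nd)$ time and uses no randomness.

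### B. Detection

For long series we use the filter $h$ of Lemma 2, which does not depend on the data.

> **Algorithm 1: Long-series detection**
> 1. For each group $g$, compute $z^{(g)}=h*R^{(g)}$.
> 2. For each central window $I$, compute $Z(g,I)=\sum_{t\in I}(z^{(g)}_t)^2-b_g\eta^2m\|h\|^2$.
> 3. Return the pair $(g,I)$ with the largest score.

For short series we use a tournament. A *hypothesis* consists of a period for every dimension, a group, and a central window. For a set $H$ of periods, let $h_H$ be the notch filter defined in Appendix c.

> **Algorithm 2: Short-series detection**
> 1. To compare two hypotheses, score each as follows. Let $(g,I)$ be its group and window, and let $H$ contain the periods that either hypothesis assigns to group $g$. Its score is $\|(h_H*R^{(g)})|_I\|$. The strictly larger score wins.
> 2. Return the window of a hypothesis that beats every hypothesis whose window is disjoint from its own.

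Algorithm 2 takes exponential time. Its purpose is to show that the lower bound is tight.

### C. Analysis of Accuracy

Our main result is the following.

**Theorem 1.** *Suppose also that $m\ge L^4$, $n\ge pL^2$ and $B\ge p$. Then, up to a factor $L^{O(1)}$,*
$$k^*\ \approx\ \begin{cases}1+\dfrac{dp}{n}&\text{if } n\le pm/L^2,\\[2mm] 1+\dfrac dB\Big(1+\dfrac{p^2}{n}\Big)&\text{if } n\ge pmL^3.\end{cases}$$
*If moreover $B\ge dp$, then $k^*>d/(mL)$ in the first case and $k^*=1$ in the second.*

It follows from Theorems 2 and 3, which need fewer assumptions. All proofs are in the Appendix.

**Theorem 2.** *With $k=\lceil d/b\rceil$ rows, the following succeed with probability at least $1-1/n$.*

*(a) Algorithm 1, if $n\ge pmL^3$ and $b=\lfloor B/(L^3(1+p^2/n))\rfloor\ge1$. The total time is $O(nd+kn\log n)$.*

*(b) Algorithm 2, if $b=\lfloor\min(n/p,\ \tau/\eta)/L^2\rfloor\ge1$.*

## IV. Lower Bounds

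**Setup.** In the hard instances for short and intermediate lengths, each dimension receives a random period between $p/2$ and $p$ and a random pattern. We show that any sufficiently small sketch sees these patterns as stationary Gaussian noise, except near fractions with denominator $O(n/p)$. Below $n\approx pm$, an anomaly can avoid those fractions. Above it, they expose only about an $n/p^2$ share of its energy.

**Result.** The following bounds hold.

**Theorem 3.**

*(a) $k^*=\Omega(d/B)$, even if every dimension has period $p$.*

*(b) If $n\le pm/L^2$, then $k^*>dp/(nL^3)$.*

*(c) If $n\ge pm$ and $B\ge p$, then $k^*>dp^2/(nBL^3)$.*

*These bounds remain true under any combination of the following changes:*

- *The detector is told $j^*$ and all the periods.*
- *The sketch consists of $k$ arbitrary linear measurements of the whole matrix $\mathbf T$, chosen independently of the data.*
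- *The task is to overlap the actual discord of $\mathbf T$, as defined in [1, Definition 5], under either Euclidean or $z$-normalized distance.*

Part (a) limits the periodic guarantee of [1]. Take $p=m$, $n=16m^2$, $d=m^4$ and $\eta=1/m$, and let $\tau$ be a large constant. By Lemma 4, the hard instances have discord score above $2m\eta$. The failure bound $d\,n_{\rm test}2^{-n_{\rm train}/P}$ stated in [1, Lemma 2] tends to zero as $m$ grows. Yet every scheme needs $\Omega(m^{5/2})$ rows, whereas $\sqrt d=m^2$. In our formalization, that lemma therefore cannot hold for the sketch without a bound on $d/k$. Its proof controls the noise of one dimension, but the detector sees the noise of a whole group.

## V. Conclusion

For periodic data under the conditions of Theorem 1, the amount of data that a very small sketch needs is the longest period times the anomaly length, up to polylogarithmic factors. The joint period plays no role. We have not determined $k^*$ inside the transition range, or for all parameters with $B<p$. Our algorithms also use data on both sides of the anomaly, so detection at the end of a stream remains open.

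## Appendix

### a) Fourier Preliminaries

Write $e(\theta)=e^{2\pi i\theta}$ and $\hat v(\theta)=\sum_tv(t)e(-\theta t)$. Integrals are over $\mathbb T=\mathbb R/\mathbb Z$, and $|\theta|_{\mathbb T}$ is the distance to the nearest integer. A *filter* is a real, even sequence supported in $|t|<n/4$. Evaluating a filtered series on a central window uses only observed times. Let $\iota$ be the unit impulse, and set
$$\varepsilon=(\eta/(nd))^{10},\qquad \delta=8L/n.$$

Fix an even $u:\mathbb R\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]$, vanishes outside $(-1,1)$, and has Fourier transform $O(e^{-c\sqrt{|\xi|}})$. The standard construction convolves $\mathbf 1_{[-3/4,3/4]}$ with box densities whose widths are a small multiple of $1/i^2$, $i\ge1$. For $1\le W\le n$ and real $t_0$, let $U$ be the transform of the sequence $u((t-t_0)/W)$. Poisson summation gives, with a new constant $c$,
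$$|U(\theta)|=O\big(We^{-c\sqrt{W|\theta|_{\mathbb T}}}\big),\qquad |U(\theta)|\le\varepsilon\ \text{ if }\ |\theta|_{\mathbb T}\ge L/W.\tag{1}$$

If $v$ is supported on a window, then folding it modulo $q$ and applying Parseval and Cauchy–Schwarz gives, for every shift $\alpha$,
$$\sum_{a=0}^{q-1}|\hat v(a/q+\alpha)|^2\le q\lceil m/q\rceil\|v\|^2\le(q+m)\|v\|^2.\tag{2}$$

The Fourier coefficients of $x_j$ have absolute sum at most $\sqrt p$. So if $|\hat h(a/p_j)|\le\varepsilon$ for all $a$ and all $j$ in a group, then on every window
$$\Big\|h*\sum_jx_j\Big\|\le d\sqrt{pm}\,\varepsilon\le\tau/100.\tag{3}$$

**Lemma 1.** *For every symmetric measurable $N\subseteq\mathbb T$ there is a filter $\chi_N$ with $0\le\hat\chi_N\le1$ and the following properties.*

*(i) $\hat\chi_N(\theta)\ge1-\varepsilon$ if the $\delta$-neighborhood of $\theta$ lies in $N$, and $\hat\chi_N(\theta)\le\varepsilon$ if it misses $N$.*

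*(ii) If $N$ is covered by the arcs of radius $\delta_q$ around the multiples of $1/q$, for $q\in H$, then every $v$ supported on a window satisfies*
$$\int\hat\chi_N|\hat v|^2\le2\sum_{q\in H}\delta_q(q+m)\|v\|^2.$$

*Proof.* Take $W=n/8$ and $t_0=0$, and let $\kappa=|U|^2/\int|U|^2$. This even probability density is a trigonometric polynomial of degree less than $n/4$. By (1), its mass outside $[-\delta,\delta]$ is at most $\varepsilon$. Define $\hat\chi_N=\mathbf 1_N*\kappa$. Then (i) is immediate. For (ii), write the integral as $\int\kappa(\alpha)\int_N|\hat v(\theta+\alpha)|^2\,d\theta\,d\alpha$ and apply (2). ∎

### b) Analysis of Long Series

**Lemma 2.** *If $n\ge pmL^3$, there is a filter $h$ with $h(0)=1$ such that:*

*(i) $|\hat h(a/r)|\le\varepsilon$ for all integers $a$ and $1\le r\le p$.*

*(ii) $|h(t)|\le1/(10m)$ for $t\ne0$.*

*(iii) $\|h*v\|^2\le\Gamma\|v\|^2$ for every $v$ supported on a window, where $\Gamma=O\big(L^2(1+p^2/n)\log n\big)$.*

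*Proof.* Let $Y=\lfloor n/(16pL)\rfloor\ge mL^2/17$ and $\theta_1=1/(4pY)$. Let $F$ be the set of fractions $a/q$ with $q$ a prime in $(Y,2Y]$ and $1\le a<q$. By Chebyshev's estimate, $|F|=\Omega(Y^2/\log Y)$. Define $h(t)=\rho(t)s(t)$, where
$$\rho(t)=\frac1{|F|}\sum_{\alpha\in F}e(\alpha t)=\frac1{|F|}\sum_q\big(q\,\mathbf 1[q\mid t]-1\big),\qquad s(t)=u(4t/n)\cos(2\pi\theta_1t).$$
Then $h(0)=1$ and $\hat h(\theta)=|F|^{-1}\sum_{\alpha\in F}\hat s(\theta-\alpha)$. Also $\hat s(\theta)=\frac12(U(\theta-\theta_1)+U(\theta+\theta_1))$, with $W=n/4$.

(i) For $\alpha\in F$ with denominator $q$, the difference $a/r-\alpha$ is a multiple of $1/(rq)$. So it is either an integer or at least $2\theta_1$ from every integer. In both cases $|a/r-\alpha\pm\theta_1|_{\mathbb T}\ge\theta_1\ge L/W$, and (1) applies.

(ii) A nonzero $t$ with $|t|<n$ has at most $\log_2n$ prime divisors. Hence $|\rho(t)|=O(\log^2n/Y)\le L/Y\le1/(10m)$.

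(iii) The points of $F$ are $1/(4Y^2)$-separated, so an arc of length $1/n$ contains $O(1+Y^2/n)$ of them. By (1), $\sup|\hat h|=O((n+Y^2)/|F|)$ and $\int|\hat s|=O(1)$. By (2),
$$\sum_{\alpha\in F}|\hat v(\alpha+\theta)|^2\le\sum_q(q+m)\|v\|^2\le3|F|\,\|v\|^2.$$
Thus $\int|\hat h||\hat v|^2=O(\|v\|^2)$. It follows that
$$\|h*v\|^2\le\sup|\hat h|\int|\hat h||\hat v|^2=O\big((1+n/Y^2)\log n\big)\|v\|^2,$$
and $n/Y^2=O(L^2p^2/n)$. ∎

*Proof of Theorem 2(a).* Write $z^{(g)}|_I=a+\xi$, where $\xi$ is the filtered noise. Call $(g,I)$ *true* if $g$ contains $j^*$ and $I=I^*$. Call it *false* if $g$ does not contain $j^*$ or $I\cap I^*=\emptyset$.

By Lemma 2(ii), convolution with $h-\iota$ has operator norm at most $1/10$ from any window to any window. With (3), this gives $\|a\|\ge0.89\|\Delta\|$ for the true pair and $\|a\|\le0.11\|\Delta\|$ for every false pair.

The covariance of $\xi$ has trace $b_g\eta^2m\|h\|^2$ and norm at most $\gamma=b\eta^2\Gamma$. We use the Gaussian tail bound and the following consequence of [17, Lemma 1]: with probability at least $1-2e^{-x}$,
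$$\big|\|\xi\|^2-E\|\xi\|^2\big|\le2\gamma(\sqrt{mx}+x).$$
Take $x=3\log(nd)$. With probability at least $1-1/n$, every pair satisfies
$$\big|Z(g,I)-\|a\|^2\big|\le2\|a\|\sqrt{2\gamma x}+2\gamma(\sqrt{mx}+x)\le\frac{\|a\|^2}{10}+24\gamma x\sqrt m .$$
By the choice of $b$, the last term is $O(\tau^2\log^2(nd)/L)\le\tau^2/10$. So the true pair scores at least $0.6\|\Delta\|^2$, and every false pair scores at most $0.12\|\Delta\|^2$.

A sieve computes $\rho$, the FFT computes the convolutions, and sliding sums compute the scores. This gives the stated time. ∎

### c) Analysis of Short Series

For $H\subseteq\{1,\dots,p\}$ with $|H|\le2b$, let $N$ be the $\delta$-neighborhood of $\{a/q:q\in H,\ a\in\mathbb Z\}$. Define $h_H=\iota-\chi_N$.

*Proof of Theorem 2(b).* By Lemma 1(ii) and Cauchy–Schwarz, convolution with $\chi_N$ has operator norm at most $8bp\delta\le64/L\le1/10$ from any window to any window. If $H$ contains the true periods of group $g$, then (3) holds by Lemma 1(i). So the bounds $\|a\|\ge0.89\|\Delta\|$ and $\|a\|\le0.11\|\Delta\|$ hold as before for true and false pairs.

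Since $0\le\hat h_H\le1$, the filtered noise on a window has covariance at most $b\eta^2I$. By Gaussian concentration, except with probability $e^{-bL}$ its norm is at most
$$\eta\sqrt b\,\big(\sqrt m+\sqrt{2bL}\big)\le\tau/10.$$
Here we used $m\le\tau/\eta$ and $b\le\tau/(\eta L^2)$. There are at most $dn(p+1)^{2b}$ triples $(g,I,H)$, so with probability at least $1-1/n$ the bound holds for all of them.

Every comparison involving the true hypothesis uses sets $H$ that contain the true periods. The true hypothesis therefore beats every hypothesis whose window misses $I^*$. So an output exists, and every possible output overlaps $I^*$. ∎

### d) Modeling of Hard Data

Let $\omega$ be the probability distribution on the integers with $\omega(q)\propto u(4q/p-3)$. It is supported in $(p/2,p)$. By (1), $|\hat\omega(\theta)|\le\varepsilon$ when $|\theta|_{\mathbb T}\ge4L/p$. Put
$$Q=\lfloor3n/p\rfloor,\qquad \mathfrak M=\{\theta:\ |r\theta|_{\mathbb T}\le4L/p\ \text{ for some }1\le r\le Q\}.$$

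Call a filter $\varphi$ *admissible* if $f=\hat\varphi^2$ satisfies three conditions:

- $f\le n$ everywhere.
- $f\le n\varepsilon$ on $\mathfrak M$.
- $q^{-1}\sum_{a=0}^{q-1}f(a/q)=O(1/L)$ for every integer $q\in(p/2,p)$.

Given $\varphi$, draw the periods $p_j$ independently from $\omega$, and draw $j^*$ uniformly. Set
$$x_j=y_j+\varphi*\zeta_j .$$
Both $y_j$ and $\zeta_j$ have period $p_j$ and independent entries over one period. The entries of $y_j$ are uniform on $[-\frac12,\frac12]$, and those of $\zeta_j$ are $N(0,1)$. We reveal $j^*$, the periods and all the $y_j$ to the detector.

Fix a sketch, delete its linearly dependent rows, and write it as $\sum_jA_jT^{(j)}\in\mathbb R^D$. For a $k$-row sketch, $A_j=s_j\otimes I_n$, where $s_j$ is column $j$ of $S$, and $D=kn$. For $k$ arbitrary measurements, $D=k$. Without the anomaly, and given the revealed information, the sketch is Gaussian with an invertible covariance $\Sigma$.

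**Lemma 3.** *Let $\varphi$ be admissible and $k\le dp/(nL^3)$. With probability at least $0.97$ over $j^*$ and the periods, every $v\in\mathbb R^n$ satisfies*
$$(A_{j^*}v)^\top\Sigma^{-1}(A_{j^*}v)\le\frac{800k}{d}\int\frac{|\hat v|^2}{f+\eta^2}.\tag{4}$$
*If $\varphi=0$, this holds for every $k$ and any choice of periods.*

*Proof.* Define the $n\times n$ matrix $M$ by $v^\top Mv=\int(f+\eta^2)|\hat v|^2$. Let $M_q$ be the covariance of $\varphi*\zeta_j+\nu_j$ when $p_j=q$. Then $\Sigma=\sum_jA_jM_{p_j}A_j^\top$.

*Step 1: averaging over the period.* Let $\psi=\varphi*\varphi$. The covariance of $\varphi*\zeta_j$ at lag $t$ is $\sum_{r\in\mathbb Z}\psi(t-rq)$. Since $|t|<n$, $q>p/2$ and $\psi$ is supported in $(-n/2,n/2)$, only $|r|\le Q$ contributes. Hence
$$v^\top M_qv=\eta^2\|v\|^2+\int f(\theta)|\hat v(\theta)|^2\sum_{|r|\le Q}e(rq\theta)\,d\theta .$$
In particular, $M_q\preceq(2Q+1)M$.

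Averaging over $q\sim\omega$ turns the inner sum into $1+\sum_{1\le|r|\le Q}\hat\omega(r\theta)$. For $1\le|r|\le Q$ we have $|f(\theta)\hat\omega(r\theta)|\le n\varepsilon$, because $f$ is small on $\mathfrak M$ and $\hat\omega(r\theta)$ is small off it. Since $2Qn\varepsilon\le\eta^2/2$, we obtain
$$E_qM_q\succeq M/2 .$$

*Step 2: setting aside influential dimensions.* Put $V_j=A_jMA_j^\top$ and $\lambda=\eta^2/(n+1)$. Then $\lambda M\preceq\eta^2I\preceq M_q$. For a set $J$ of dimensions, let
$$G=\lambda\sum_jV_j+\sum_{j\in J}V_j,$$
and let $\ell_j$ be the largest eigenvalue of $G^{-1/2}V_jG^{-1/2}$.

This eigenvalue has multiplicity at least $D/k$. For arbitrary measurements this is trivial. For a $k$-row sketch, $G=G_0\otimes M$ for some $G_0$, and the matrix equals $(G_0^{-1/2}s_js_j^\top G_0^{-1/2})\otimes I_n$. Taking traces therefore gives $\sum_{j\in J}\ell_j\le k$.

Start with all dimensions in $J$. While some $j\in J$ has $\ell_j>1/(QL)$, remove it and recompute. Each removal multiplies $\det G$ by at most $(1-\ell_j)^{D/k}\le e^{-D/(kQL)}$. Over the whole process, $\det G$ falls by a factor of at most $(1+1/\lambda)^D\le e^{DL}$. So at most $kQL^2\le d/100$ dimensions are removed. The final $J$ and $G$ do not depend on the periods.

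*Step 3: concentration.* Let
$$\Sigma'=\lambda\sum_jV_j+\sum_{j\in J}A_jM_{p_j}A_j^\top.$$
Then $\Sigma'\preceq2\Sigma$, and $E\Sigma'\succeq G/2$ by Step 1. After conjugation by $G^{-1/2}$, each random summand has norm at most $(2Q+1)/(QL)\le3/L$. The deterministic term can be split into equal pieces that obey the same bound.

We apply the matrix Chernoff bound [18, Theorem 1.1 and Remark 5.3]. It concerns a sum of independent positive semidefinite $D\times D$ matrices of norm at most $K$, whose expectation has least eigenvalue $\mu$. The least eigenvalue of the sum is at most $\mu/2$ with probability at most $De^{-\mu/(8K)}$. Thus $\Sigma\succeq G/8$, except with probability $dn\,e^{-L/48}\le0.01$.

By Step 2 and Markov's inequality, with probability at least $0.98$ we have $j^*\in J$ and $\ell_{j^*}\le100k/d$. When all these events hold, the left side of (4) is at most
$$8\ell_{j^*}\,v^\top M^{-1}v\le\frac{800k}d\,v^\top M^{-1}v.$$
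Cauchy–Schwarz gives $\langle v,w\rangle^2\le(w^\top Mw)\int|\hat v|^2/(f+\eta^2)$ for every $w\in\mathbb R^n$. Taking $w=M^{-1}v$ proves (4).

If $\varphi=0$, then $\Sigma=\sum_jV_j$. Take $G=\Sigma$ and use only the trace bound and Markov's inequality. ∎

### e) Analysis of Discord Scores

For $v\in\mathbb R^m$, let $v^\circ$ be $v$ minus its mean. We also regard $\Delta$ as a vector in $\mathbb R^m$.

**Lemma 4.** *Draw the data as in Appendix d, with $\varphi$ admissible. When $\varphi=0$, we also allow all periods to equal $p$. Let $\Delta$ be independent of these draws, with $\|\Delta\|\le2\tau$ and $\|\Delta^\circ\|\ge\tau/2$. Then, with probability at least $0.995$:*

- *$|x_j(t)|\le1$ for all $j$ and $t$.*
- *The subsequence of dimension $j^*$ on $I^*$ has nearest neighbor distance $\Omega(\tau)$.*
- *Every test subsequence in another dimension, or disjoint from $I^*$, has nearest neighbor distance $O(\eta\sqrt m)$.*

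*These bounds hold for both Euclidean and $z$-normalized distance. In particular, every discord overlaps $I^*$.*

*Proof.* Each of the following events fails with probability at most $O(nd)e^{-\Omega(L)}$, and we assume that all of them hold.

By admissibility, the entries of $\varphi*\zeta_j$ have variance $O(1/L)$, so they are all at most $1/2$ in absolute value. The noise on every window has norm $O(\eta\sqrt m)$. Consequently every subsequence has norm $O(\sqrt m)$.

Next we use a volume estimate. Let $m/7\le s\le m$. The $c\sqrt m$-neighborhood of a two-dimensional affine plane meets a unit cube in $\mathbb R^s$ in volume at most
$$s\cdot\operatorname{vol}\big(\text{ball of radius }c\sqrt m\text{ in }\mathbb R^{s-2}\big)\le2^{-s},$$
provided $c$ is small. The first $\lfloor m/2\rfloor$ positions of a window carry independent entries of $y_j$. Restricting to such positions and conditioning on everything else gives two facts.

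1. Every subsequence is at distance $\Omega(\sqrt m)$ from $\operatorname{span}(\mathbf 1,\Delta)$.
2. Let $v^*$ be the anomalous subsequence, and let $w$ be a training subsequence of dimension $j^*$ in a different phase. Then $v^*$ is at distance $\Omega(\sqrt m)$ from $\operatorname{span}(\mathbf 1,w)$.

For the second fact, join two positions if their residues modulo $p_{j^*}$ differ by the phase shift. This graph has no loops and has degree at most two, so it has an independent set containing a third of the positions. On that set, $v^*$ and $w$ use disjoint entries of $y_{j^*}$, and the volume estimate applies.

By the first fact, $\|v^\circ\|=\Theta(\sqrt m)$ for every subsequence $v$. The $z$-normalized distance between $v$ and $w$ is $\sqrt m\,\big\|v^\circ/\|v^\circ\|-w^\circ/\|w^\circ\|\big\|$. So both distances are $O(\|v-w\|)$ and $\Omega(\operatorname{dist}(v,\operatorname{span}(\mathbf 1,w)))$.

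The training data contain every phase, which gives the $O(\eta\sqrt m)$ bound. For $v^*$, the second fact handles different phases, since $\tau\le\sqrt m$. If $w$ has the same phase, then $\|v^*-w-\Delta\|=O(\eta\sqrt m)$. Computing the sine of the angle between $\Delta^\circ$ and $w^\circ$ in two ways gives
$$\operatorname{dist}(\Delta,\operatorname{span}(\mathbf 1,w))=\frac{\|\Delta^\circ\|}{\|w^\circ\|}\operatorname{dist}(w,\operatorname{span}(\mathbf 1,\Delta))=\Omega(\tau).$$
Since $\eta\sqrt m\le\tau/\sqrt m$, the claims follow. ∎

### f) Proof of Theorem 3

Fix two central windows whose starting points are $4m$ apart, which is possible because $n\ge16m$. Choose $I^*$ uniformly from the two. In each part below, $\|\Delta\|\ge\tau$ and the hypotheses of Lemma 4 hold with probability at least $0.995$. A scheme for either version of the task would therefore identify $I^*$ among the two candidates with probability at least $\frac23(0.99)-0.01=0.65$. By averaging, we may fix its sketch.

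Condition on the revealed information. Let $\mathcal P_0$ and $\mathcal P_1$ be the laws of the sketch for the two windows, and let $\mathcal P_\emptyset$ be its law with no anomaly. We show that (4) implies $\mathrm{KL}(\mathcal P_i\|\mathcal P_\emptyset)\le10^{-4}$ when $k$ is at most the claimed bound. Pinsker's inequality then gives $\mathrm{TV}(\mathcal P_0,\mathcal P_1)\le0.02$. The success probability is thus at most $0.03+0.51=0.54$, a contradiction.

*Part (b).* Put $\theta_0=1/(2Q)$ and $\beta=3L/m$, so that $\delta\le\beta$. Since $Q\le3m/L^2$, we have $3\beta\le1/(4Q)$. If $|\theta-\theta_0|\le3\beta$ and $1\le r\le Q$, then $r\theta\in[1/(4Q),3/4]$. Hence $|r\theta|_{\mathbb T}\ge3\beta>4L/p$. So the $3\beta$-neighborhood of $\pm\theta_0$ misses $\mathfrak M$.

Let $N$ be the $2\beta$-neighborhood of $\pm\theta_0$, and take $\varphi=(\sqrt m/L)\chi_N$. By Lemma 1(i), $f\ge m/(4L^2)$ within $\beta$ of $\pm\theta_0$, and $f\le m\varepsilon^2/L^2$ beyond $3\beta$. Also
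$$\frac1q\sum_af(a/q)\le\frac m{L^2}\Big(12\beta+\frac2q+\varepsilon^2\Big)=O(1/L).$$
So $\varphi$ is admissible.

Let $t_0$ be an integer nearest the center of $I^*$, and take
$$\Delta(t)\propto u\big(3(t-t_0)/m\big)\cos\big(2\pi\theta_0(t-t_0)\big),\qquad\|\Delta\|=\tau.$$
By (1), $|\hat\Delta|\le\tau\varepsilon$ beyond distance $\beta$ from $\pm\theta_0$. This includes frequency $0$, so $\|\Delta^\circ\|\ge\tau/2$. Moreover,
$$\int\frac{|\hat\Delta|^2}{f+\eta^2}\le\frac{4L^2\tau^2}m+\frac{\tau^2\varepsilon^2}{\eta^2}\le5L^2.$$
The laws $\mathcal P_i$ and $\mathcal P_\emptyset$ differ only in their means, so the divergence is half the left side of (4) with $v=\Delta$. For $k\le dp/(nL^3)$ it is at most $2000L^2k/d=O(1/L)$.

*Parts (a) and (c).* Give $\Delta$ independent $N(0,2\tau^2/m)$ entries on $I^*$. Then $\tau\le\|\Delta^\circ\|\le\|\Delta\|\le2\tau$ except with probability $e^{-\Omega(m)}$.

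Suppose that $\int|\hat v|^2/(f+\eta^2)\le\Lambda\|v\|^2$ for every $v$ supported on a window. The anomaly adds a covariance of rank at most $m$. By (4), its eigenvalues $\mu_l$ relative to $\Sigma$ are at most $(2\tau^2/m)(800k/d)\Lambda$. Therefore
$$\mathrm{KL}=\frac12\sum_l\big(\mu_l-\log(1+\mu_l)\big)\le\frac14\sum_l\mu_l^2=O\Big(\big(k\Lambda\eta^2B/d\big)^2\Big).\tag{5}$$

For (a), take $\varphi=0$ and all periods equal to $p$. Then $\Lambda=\eta^{-2}$, and (5) is at most $10^{-4}$ when $k\le cd/B$ for a small constant $c$.

For (c), let $N$ be the $\delta$-neighborhood of $\mathfrak M$, and take $\varphi=L^{-1/2}(\iota-\chi_N)$. This is admissible by Lemma 1(i). The set $N$ is covered by arcs around the multiples of $1/r$, for $r\le Q$, of radius $4L/(rp)+\delta\le28L/(rp)$. Since $m\le n/p$, Lemma 1(ii) gives
$$\int\hat\chi_N|\hat v|^2\le\frac{56L}p\sum_{r\le Q}\Big(1+\frac mr\Big)\|v\|^2=O\Big(\frac{Ln\log n}{p^2}\Big)\|v\|^2.$$
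Splitting according to whether $\hat\chi_N\le1/2$ shows that
$$\frac1{f+\eta^2}\le4L+\frac{2\hat\chi_N}{\eta^2}.$$
We also have $\eta^2=\tau^2/(B\sqrt m)\le\sqrt m/p\le n/p^2$. So we may take $\Lambda=L^2n/(p^2\eta^2)$. If $k\le dp^2/(nBL^3)$, then Lemma 3 applies because $B\ge p$, and (5) is $O(1/L^2)$. ∎

### g) Proof of Theorem 1

Suppose $n\le pm/L^2$. Then $n/p\le m\le\tau/\eta$, so Theorem 2(b) applies with $b=\lfloor n/(pL^2)\rfloor\ge1$. It gives $k^*\le1+2dpL^2/n$. Theorem 3(b) gives $k^*>dp/(nL^3)\ge d/(mL)$.

Suppose $n\ge pmL^3$. Then $L^3(1+p^2/n)\le L^3+p/m\le p\le B$, so Theorem 2(a) applies. It gives
$$k^*\le1+2L^3\,\frac dB\Big(1+\frac{p^2}n\Big).$$
Parts (a) and (c) of Theorem 3 give the matching lower bound. If $B\ge dp$, then $b\ge d$ and one row suffices.

In both cases $k^*\ge1$, since an empty sketch cannot distinguish two distant windows. ∎
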